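\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\rol}{\operatorname{rol}}
\newcommand{\hull}{\operatorname{hull}}

\title{Knowledge Base Embeddings with Role Disjointness:\\
How Many Convex Regions Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding methods that map each role to a convex region cannot embed some
satisfiable knowledge bases with role disjointness. We ask how much convexity
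has to be given up: if a role may be a union of $k$ convex regions, how large
must $k$ be? For a fixed TBox made of $\mathcal{ALCI}$ concept inclusions and
the usual inference patterns other than composition, we show that $O(\sqrt n)$
regions suffice for $n$ individuals and $O(N^{1/4})$ for $N$ assertions. With a
single disjointness axiom, both bounds are optimal up to a constant factor,
however large the dimension. For TBoxes of such patterns alone there is no
intermediate behaviour: either one region always suffices, or the worst case is
$\Theta(\sqrt n)$. We also determine the order of $k$ for ABoxes of bounded
degeneracy and, up to a factor $\sqrt{\log n}$, its trade-off with the dimension.
\end{abstract}

\section{Introduction}

Region-based embeddings of a knowledge base (KB) turn individuals into vectors
and concepts and roles into regions, so that axioms become geometric constraints
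\citep{GS,BoxE,ExpressivE}. The regions are usually convex. \citet{Source} study
such methods in a common framework and call a method \emph{complete} if it can
embed every satisfiable KB. None of the implemented methods that they examine is
complete, and one of the main obstacles they identify is role disjointness in
the presence of facts. One disjointness axiom and four assertions already defeat
all convex models, as well as BoxE (their Examples~2 and~4).

These counterexamples disappear once a role may consist of two convex pieces.
Do two pieces always suffice? If not, how does the number of pieces grow with
the data? Can additional dimensions replace pieces? The answers measure how far
convex methods are from completeness, and they tell the designer of a method how
many components per role to provide.

Table~\ref{tab:results} gives our answers. The upper bounds hold for every fixed
TBox in a language that contains $\mathcal{ALCHI}$, role intersection and role
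disjointness. The lower bounds already hold for the TBox
$\{r\sqsubseteq\neg s\}$. The main difficulty is to obtain the exact order
$\sqrt n$. The best general theorem on separation by unions of convex sets, due
to \citet{AS}, gives only $\Omega(\sqrt{n/\log n})$, and its logarithmic factor
cannot be removed in general \citep{GSX}. We remove it for the point sets that
arise from role assertions.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{ABoxes with at most} & \textbf{Dimension} & \textbf{Pieces, worst case}\\
\midrule
$n$ individuals & unrestricted & $\Theta(\sqrt n)$\\
$N$ assertions & unrestricted & $\Theta(N^{1/4})$\\
degeneracy $\Delta$, $\Delta^c$ individuals & unrestricted & $\Theta(\sqrt\Delta)$\\
degeneracy $\Delta$ & unrestricted & $\Theta(\Delta)$\\
$n$ individuals & $14\le d\le n$ & $\Omega(n/\sqrt{d\log n})$, $O(n/\sqrt d)$\\
\bottomrule
\end{tabular}
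\caption{Number of convex pieces per role needed for completeness, for any
conflicting TBox (Definition~\ref{def:conflict}). Here $c\ge2$ is a constant.}
\label{tab:results}
\end{table}

Section~\ref{sec:basic} fixes notation. Section~\ref{sec:semantics} defines
embeddings with several pieces and relates them to earlier work.
Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and lower bounds,
and Section~\ref{sec:conclusion} lists what remains open. The appendix contains
the proofs that are not given in the text.

\section{Basic Definitions}\label{sec:basic}

\subsection{Description Logic Knowledge Bases}

\paragraph{Syntax.}
We fix finite sets of concept names and role names. A \emph{role} is a role name
$r$ or its inverse $r^-$. \emph{Concepts} are those of $\mathcal{ALCI}$. They are
built from concept names and $\top$ with $\neg$, $\sqcap$ and $\exists R.C$, the
other constructors being abbreviations. A \emph{local role axiom} has one of the
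forms
\[
R\sqsubseteq S,\qquad R\sqcap R'\sqsubseteq S,\qquad R\sqsubseteq\neg S,
\]
where $R,R',S$ are roles. These axioms express symmetry, inversion, hierarchy,
intersection, mutual exclusion and asymmetry, that is, all the patterns listed
by \citet{Source} except composition. An \emph{$\Lang$-TBox} is a finite set of
concept inclusions and local role axioms. An \emph{ABox} is a finite set of
assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name. We also write
$r^-(a,b)$ for $r(b,a)$. A KB is the union $\K=\T\cup\A$ of an $\Lang$-TBox and
an ABox.

\paragraph{Semantics.}
Interpretations and satisfiability are standard. For elements $e,e'$ of an
interpretation $\I$, let $\rol(e,e')$ be the set of roles $R$ with
$(e,e')\in R^\I$. A local role axiom is a condition on each set $\rol(e,e')$
separately, and the empty set meets this condition.

\paragraph{Size of an ABox.}
The \emph{graph} of $\A$ has the individuals of $\A$ as vertices. Two distinct
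individuals are adjacent if they occur together in an assertion. The
\emph{degeneracy} of $\A$ is the least $\Delta$ such that, in some ordering of
the vertices, each vertex has at most $\Delta$ earlier neighbours. Constants in
upper bounds may depend on the TBox and the signature, but never on the ABox or
the dimension. Constants in lower bounds are absolute. Logarithms are in base~2,
and $[k]=\{1,\dots,k\}$.

\subsection{Regions in Vector Spaces}

We write $x\oplus y$ for the concatenation of two vectors. A set is
\emph{$k$-convex} if it is a union of at most $k$ convex sets, its
\emph{pieces}. The \emph{mirror image} of $Z\subseteq\Reals^{2d}$ is
$\{y\oplus x\mid x,y\in\Reals^d,\ x\oplus y\in Z\}$. We repeatedly use that two
disjoint polytopes are strictly separated by an affine function, and that an
affine function of $x\oplus y$ has the form $f(x)+g(y)$.

\section{$k$-Convex Embeddings and Their Semantics}\label{sec:semantics}

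\begin{definition}[$k$-convex model]
A \emph{$k$-convex embedding} $E$ of dimension $d$ maps each individual to a
point of $\Reals^d$, each concept name to a $k$-convex subset of $\Reals^d$, and
each role name to a $k$-convex subset of $\Reals^{2d}$. It defines the
interpretation $\I_E$ with domain $\Reals^d$ in which $a^{\I_E}=E(a)$,
$A^{\I_E}=E(A)$ and $r^{\I_E}=\{(x,y)\mid x\oplus y\in E(r)\}$. We call $E$ a
\emph{model} of $\K$ if $\I_E\models\K$.

We write $\kappa_d(\K)$ for the least $k\ge1$ such that $\K$ has a $k$-convex
model of dimension $d$ ($\infty$ if there is none), and
$\kappa(\K)=\min_d\kappa_d(\K)$.
\end{definition}

For $k=1$, this is the semantics that \citet{Source} give to convex geometric
models. Axioms must hold at all points of the space, including those that
represent no individual. Since $\I_E$ is a classical model of $\K$, it satisfies
everything that $\K$ entails and nothing that contradicts $\K$. In their
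terminology, a method that outputs $k$-convex models is therefore sound, and its
models are KB-entailed and weakly KB-faithful. The property at stake is
completeness.

\begin{example}
Let $\T=\{r\sqsubseteq\neg s\}$ and $\A=\{r(a,b),r(d,c),s(a,c),s(d,b)\}$, the KB
with which \citet{Source} show that BoxE is incomplete. It has no convex model
of any kind, because the midpoint of $E(a)\oplus E(b)$ and $E(d)\oplus E(c)$ is
also the midpoint of $E(a)\oplus E(c)$ and $E(d)\oplus E(b)$. Using one piece per
assertion shows that $\kappa(\T\cup\A)=2$.
\end{example}

\paragraph{Related embedding methods.}
Convex geometric models, and the first example of their conflict with role
disjointness, are due to \citet{GS}. To handle arbitrary rules, they apply a
non-linear transformation to the concatenated vectors. We keep concatenation and
measure the non-convexity that the regions then need. Later constructions of
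faithful convex models concern languages without role disjointness, such as
$\mathcal{ELH}$ \citep{Lacerda} and DL-Lite$^{\mathcal H}$ \citep{BoxLitE}.
\citet{Octagons} show that mutual exclusion can force coordinate-wise convex
embeddings to satisfy unintended rules. Several components per relation are used
in practice, for instance by TransG \citep{TransG}. We know of no earlier study
of how many components completeness requires.

\paragraph{Related results in discrete geometry.}
Suppose that every bipartition of a set of $m$ points in $\Reals^D$ can be
separated by two disjoint $k$-convex sets. \citet{AS} prove that
$m=O(Dk^2\log(k+1))$. \citet{Chen} construct such sets with $m=\Omega(Dk^2)$, and
\citet{GSX} show that the logarithm is necessary for every fixed $D\ge4$. In
these constructions the points are placed freely. Ours must have the form
$E(a)\oplus E(b)$, so they satisfy many affine dependencies, and the regions must
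also satisfy a TBox.

\section{Numbers of Pieces That Suffice}\label{sec:upper}

We start with the simplest case. The idea of cutting one set along horizontal
lines and the other along vertical lines appears in \citep{Chen}.

\begin{example}\label{ex:grid}
Let $\T=\{r\sqsubseteq\neg s\}$. Map the $n$ individuals to distinct unit
vectors, and also arrange them in a square grid of side $\lceil\sqrt n\rceil$.
The $i$-th piece of $r$ is the convex hull of the points $E(a)\oplus E(b)$ such
that $r(a,b)\in\A$ and $a$ is on the $i$-th horizontal line. Define the pieces of
$s$ likewise with vertical lines. Suppose that $x\oplus y$ lies in a piece of $r$
and in a piece of $s$. Then $x=E(a)$ for the individual $a$ at which the two
lines cross. So $y$ is a convex combination of $r$-successors of $a$, and also of
$s$-successors of $a$. This is impossible if $\T\cup\A$ is satisfiable.
\end{example}

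The following theorem extends this bound to all of $\Lang$, and refines it for
low dimensions and for sparse ABoxes.

\begin{theorem}\label{thm:upper}
Let $\K=\T\cup\A$ be satisfiable, where $\A$ has $n\ge1$ individuals, $N$
assertions, and degeneracy at most $\Delta$, with $\Delta\ge2$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\kappa_d(\K)=O\bigl(n/\sqrt{\min\{d,n\}}\bigr)$ for all $d\ge14$, so
$\kappa(\K)=O(\sqrt n)$;
\item $\kappa(\K)=O\bigl(\sqrt\Delta\,(1+\log n/\log\Delta)\bigr)$, so
$\kappa(\K)=O(N^{1/4})$;
\item $\kappa(\K)=O(\Delta)$.
\end{enumerate}
If $k$ is one of the bounds in (b) and (c), it is attained in dimension $O(k^2)$.
\end{theorem}

For (b), a single grid is not enough, since two neighbours of an individual may
receive the same position. We give each neighbour several random positions to
choose from, in the spirit of cuckoo hashing \citep{Cuckoo}.

Without concept inclusions, the pieces can have the shape used by an implemented
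method. BoxE \citep{BoxE} represents an individual as $u\oplus v$, where $u$ is
its base and $v$ its bump. A \emph{BoxE region} is given by two boxes $B_1,B_2$
and consists of the points $(u\oplus v)\oplus(u'\oplus v')$ with $u+v'\in B_1$
and $u'+v\in B_2$.

\begin{corollary}\label{cor:boxe}
If $\T$ consists of local role axioms, each bound $k$ on $\kappa(\K)$ in
Theorem~\ref{thm:upper} is attained, in dimension $O(k^2)$, by a model in which
every piece of a role is a BoxE region.
\end{corollary}

\section{Numbers of Pieces That Are Necessary}\label{sec:lower}

\begin{definition}[Conflicting TBox]\label{def:conflict}
Let $\T$ consist of local role axioms. A role is \emph{live} if it is non-empty
in some model of $\T$. We call $\T$ \emph{conflicting} if there are live roles
$R$ and $S$ that are disjoint in every model of $\T$.
\end{definition}

The TBoxes $\{r\sqsubseteq\neg s\}$ and $\{r\sqsubseteq\neg r^-\}$ are
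conflicting. Fix a conflicting TBox $\T$ and roles $R,S$ as in the definition.
Given disjoint finite sets $V_1,V_2$, a set $G\subseteq V_1\times V_2$ and a
\emph{labelling} $X\colon G\to\{R,S\}$, let
\[
\K_X=\T\cup\{R(a,b)\mid X(a,b)=R\}\cup\{S(a,b)\mid X(a,b)=S\}.
\]
This KB is satisfiable. Indeed, choose for each of $R$ and $S$ a set
$\rol(e,e')$ that contains it, in some model of $\T$. Give each $(a,b)\in G$ the
set chosen for its label, give $(b,a)$ the inverses of these roles, and give all
other pairs no role.

Our main result says that on every graph, almost all labellings need a number of
pieces of at least the order of the square root of the average degree.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$n=|V_1|+|V_2|$ and $m=|G|\ge1$. Then at most $2^{m/2}$ of the $2^m$ labellings
$X$ satisfy $\kappa(\K_X)\le c\sqrt{m/n}$.
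\end{theorem}

A $k$-convex model yields $k^2$ hyperplanes, one for each piece of $R$ and each
piece of $S$. Describing how one hyperplane splits $G$ takes $O(n\log n)$ bits,
which gives the bound with a logarithmic loss. We describe the hyperplanes only
in part, in a sequence of rounds. Each pair in $G$ keeps a shortlist of pieces
that may contain it, and the size bound on the shortlists is halved in each
round. Long shortlists are expensive to update, but a small random sample of the
hyperplanes is enough to shorten them. In total, about $nk^2$ bits predict almost
all labels.

The next theorem shows that low dimension has a price, and that the dependence
on $n$ in Theorem~\ref{thm:upper}(b) cannot be dropped.

\begin{theorem}\label{thm:lower2}
Let $\T$ be conflicting.
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge2$ and $d\ge1$, some $\K_X$ with at most $n$ individuals has
$\kappa_d(\K_X)=\Omega(n/\sqrt{d\log n})$.
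\item For all $\Delta\ge1$, some $\K_X$ whose ABox has degeneracy at most
$\Delta$ has $\kappa(\K_X)\ge\Delta/2$.
\end{enumerate}
\end{theorem}

Together, the results give a dichotomy.

\begin{theorem}\label{thm:dichotomy}
Let $\T$ consist of local role axioms. If $\T$ is not conflicting, then
$\kappa(\T\cup\A)=1$ whenever $\T\cup\A$ is satisfiable. If $\T$ is conflicting,
then the worst-case number of pieces over all $\A$ such that $\T\cup\A$ is
satisfiable is as in Table~\ref{tab:results}.
\end{theorem}

\section{Conclusion and Perspectives}\label{sec:conclusion}

No fixed number of convex pieces makes an embedding method complete for role
disjointness. The number required is of the order of the fourth root of the size
of the ABox, and it is bounded on ABoxes of bounded degeneracy. This many pieces
suffice for soundness, completeness, entailment closure and weak faithfulness in
a language with full negation, inverse roles and role disjointness.

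Several questions remain. Our upper bounds do not cover role composition, which
relates different pairs of points, and we do not know whether it raises the
exponent $1/2$. A factor $\sqrt{\log n}$ separates our bounds in low dimension.
We have not optimized the dependence on the TBox, which is exponential in our
proofs. Finally, our models are built from a classical model and need not be
strongly faithful. Whether comparable models can be learned is a separate matter.

\begin{thebibliography}{99}
\bibitem[Abboud et~al.(2020)]{BoxE}
Abboud, R.; Ceylan, \.I.~\.I.; Lukasiewicz, T.; and Salvatori, T. 2020.
BoxE: A box embedding model for knowledge base completion. In \emph{NeurIPS}.

\bibitem[Aho et~al.(1983)]{AUY}
Aho, A.~V.; Ullman, J.~D.; and Yannakakis, M. 1983.
On notions of information transfer in VLSI circuits. In \emph{STOC}.

\bibitem[Alon and Smorodinsky(2026)]{AS}
Alon, N., and Smorodinsky, S. 2026.
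Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex
sets. In \emph{SODA}. arXiv:2506.17777.

\bibitem[Bourgaux et~al.(2024)]{Source}
Bourgaux, C.; Guimar\~aes, R.; Koudijs, R.; Lacerda, V.; and Ozaki, A. 2024.
Knowledge base embeddings: Semantics and theoretical properties. In \emph{KR}.
arXiv:2408.04913.

\bibitem[Charpenay and Schockaert(2024)]{Octagons}
Charpenay, V., and Schockaert, S. 2024.
Capturing knowledge graphs and rules with octagon embeddings. In \emph{IJCAI}.

\bibitem[Chen et~al.(2025)]{Chen}
Chen, W.; Ge, G.; Shu, Y.; Wang, Z.; and Xu, Z. 2025.
A Tverberg-type problem of Kalai: Two negative answers to questions of Alon and
Smorodinsky, and the power of disjointness. arXiv:2510.20770.

\bibitem[Chow(1961)]{Chow}
Chow, C.~K. 1961. On the characterization of threshold functions. In
\emph{Symposium on Switching Circuit Theory and Logical Design}.

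\bibitem[Erd\H{o}s and Szekeres(1935)]{ES}
Erd\H{o}s, P., and Szekeres, G. 1935. A combinatorial problem in geometry.
\emph{Compositio Mathematica} 2:463--470.

\bibitem[Ge et~al.(2026)]{GSX}
Ge, G.; Shu, Y.; and Xu, Z. 2026.
Tverberg's theorem for unions of convex sets: Sharp bounds and colored
extensions. arXiv:2607.12449.

\bibitem[Gr\"adel et~al.(1997)]{GKV}
Gr\"adel, E.; Kolaitis, P.~G.; and Vardi, M.~Y. 1997.
On the decision problem for two-variable first-order logic.
\emph{Bulletin of Symbolic Logic} 3(1):53--69.

\bibitem[Guti\'errez-Basulto and Schockaert(2018)]{GS}
Guti\'errez-Basulto, V., and Schockaert, S. 2018.
From knowledge graph embedding to ontology embedding? An analysis of the
compatibility between vector space representations and rules. In \emph{KR}.

\bibitem[Lacerda et~al.(2023)]{Lacerda}
Lacerda, V.; Ozaki, A.; and Guimar\~aes, R. 2023.
Strong faithfulness for ELH ontology embeddings. arXiv:2310.02198.

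\bibitem[Louren\c{c}o et~al.(2026)]{BoxLitE}
Louren\c{c}o, B.~F.; Morgan, H.; Ozaki, A.; Pavlovi\'c, A.; and Sallinger, E.
2026. BoxLitE: A faithful knowledge base embedding based on convex optimization.
arXiv:2605.23937.

\bibitem[Pagh and Rodler(2004)]{Cuckoo}
Pagh, R., and Rodler, F.~F. 2004. Cuckoo hashing.
\emph{Journal of Algorithms} 51(2):122--144.

\bibitem[Pavlovi\'c and Sallinger(2023)]{ExpressivE}
Pavlovi\'c, A., and Sallinger, E. 2023.
ExpressivE: A spatio-functional embedding for knowledge graph completion. In
\emph{ICLR}.

\bibitem[Warren(1968)]{Warren}
Warren, H.~E. 1968. Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the AMS} 133:167--178.

\bibitem[Xiao et~al.(2016)]{TransG}
Xiao, H.; Huang, M.; and Zhu, X. 2016.
TransG: A generative model for knowledge graph embedding. In \emph{ACL}.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}

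Identify the individuals with $[n]$, in an order in which each has at most
$\Delta$ earlier neighbours. Let $G$ be the set of edges of the graph of $\A$,
written as pairs $(a,b)$ with $a<b$. Given $x\colon[n]\to\Reals^d$ and a set $Q$
of pairs, let $\hull(Q)$ be the convex hull of
$\{x(a)\oplus x(b)\mid(a,b)\in Q\}$.

A \emph{$(p,d)$-separation} of a colouring of $G$ consists of a map
$x\colon[n]\to\Reals^d$ and a partition of $G$ into at most $p$ monochromatic
parts, such that parts of different colours have disjoint hulls.

We can always increase $d$ by padding with zeros. We can also replace $d$ by
$p^2$: for every two parts of different colours, take a separating function
$f(x(a))+g(x(b))$, and use all the numbers $f(x(a))$ and $g(x(a))$ as the new
coordinates of $a$.

\subsection{From Separations to Models}

\begin{lemma}\label{lem:model}
There is $\lambda\ge2$, depending only on $\T$ and the signature, with the
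following property. If $\K$ is satisfiable and every colouring $G\to[\lambda]$
has a $(p,d)$-separation, then $\kappa_{d+3}(\K)\le2p+O(1)$.
\end{lemma}

\begin{proof}
Fix a model $\I$ of $\K$. The \emph{type} $\tp(e)$ of an element $e$ is the set
of concept names and subconcepts of $\T$ that it satisfies. The \emph{link} of
$(e,e')$ is $(\tp(e),\rol(e,e'),\tp(e'))$. Below, ``type'' and ``link'' refer
only to those that occur in $\I$. Let $\lambda\ge2$ bound the number of links,
and number the links. Colour $(a,b)\in G$ with the link of $(a^\I,b^\I)$, and
take a $(p,d)$-separation with map $x$.

\emph{Slabs.} For each type $\theta$ and each $\exists R.C\in\theta$, choose a
link $\ell(\theta,\exists R.C)=(\theta,\sigma,\theta')$ with $R\in\sigma$ and
$C\in\theta'$. Partition $\Reals^{d+3}$ into non-empty convex \emph{slabs}
according to intervals of the last coordinate. Each slab has a type and a level
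in $\mathbb Z_3$:
\begin{itemize}
\item for each type $\theta$, there is a \emph{base slab} of type $\theta$ and
level $0$;
\item for each type $\theta$, each $\exists R.C\in\theta$ and each
$h\in\mathbb Z_3$, there is a \emph{witness slab} $Z(h,\theta,\exists R.C)$ of
level $h$, whose type is the last component of $\ell(\theta,\exists R.C)$.
\end{itemize}
The use of three levels is a standard device for two-variable logic \citep{GKV}.
The type of a point is that of its slab. Let $E(A)$ be the union of the slabs
whose type contains $A$. Let $E(a)=x(a)\oplus(a,\iota_a,z_a)$, where $\iota_a$ is
the number of the link of $(a^\I,a^\I)$, and $z_a$ places $E(a)$ in the base slab
of $\tp(a^\I)$.

\emph{Tiles.} We define convex subsets of $\Reals^{2(d+3)}$, called
\emph{tiles}, each labelled by a link. Hulls now refer to the map $E$.
\begin{enumerate}[label=(\roman*)]
\item The hull of each part is a tile, labelled by the colour of the part.
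\item For each link $\ell$, the hull of the pairs $(a,a)$ such that $\iota_a$ is
the number of $\ell$ is a tile with label $\ell$, if it is non-empty.
\item For each slab $Z$ of type $\theta$ and level $h$, and each
$\exists R.C\in\theta$, the set $Z\times Z(h+1,\theta,\exists R.C)$ is a tile
with label $\ell(\theta,\exists R.C)$.
\end{enumerate}
For each tile of kind (i) or (iii) with label $(\theta,\sigma,\theta')$, we add
its mirror image with label $(\theta',\sigma^-,\theta)$, where $\sigma^-$
consists of the inverses of the roles in $\sigma$. This label is again a link. A
tile of kind (ii) is its own mirror image, and its label has $\sigma=\sigma^-$.
There are at most $2p+O(1)$ tiles. If $y\oplus y'$ lies in a tile with label
$(\theta,\sigma,\theta')$, then $y$ has type $\theta$ and $y'$ has type $\theta'$.

Tiles with different labels are disjoint. Indeed, the tiles of kind (iii) and
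their mirror images are products of pairwise distinct pairs of slabs, because
$h+2\ne h$ in $\mathbb Z_3$. Each of them involves a witness slab, and no other
tile does. Next, compare coordinate $d+1$ of $y$ with that of $y'$. It is smaller
on tiles of kind (i), larger on their mirror images, and equal on tiles of kind
(ii). Within the first two of these groups, the separation gives disjointness.
Within the third, coordinate $d+2$ does.

\emph{The model.} Let $E(r)$ be the union of the tiles whose label
$(\theta,\sigma,\theta')$ has $r\in\sigma$. For all points $y,y'$, the set
$\rol(y,y')$ in $\I_E$ is then either empty or the middle component of a link
whose outer components are the types of $y$ and $y'$. Hence $\I_E$ satisfies the
local role axioms of $\T$.

By induction on a subconcept $C$ of $\T$, a point is in $C^{\I_E}$ if and only if
its type contains $C$. Concept names and Boolean operators are immediate. If the
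type of $y$ contains $\exists R.C$, a tile of kind (iii) provides an
$R$-successor whose type contains $C$. Conversely, if $y$ has such a successor,
the two points carry a link of $\I$, so the type of $y$ contains $\exists R.C$.
As all types occur in $\I$, the concept inclusions of $\T$ hold in $\I_E$.

Finally, concept assertions hold by the choice of $z_a$. An assertion $r(a,b)$
holds by a tile of kind (i) if $a<b$, by the mirror image of such a tile if
$a>b$, and by a tile of kind (ii) if $a=b$.
\end{proof}

\subsection{Constructing Separations}

Fix a colouring $G\to[\lambda]$.

\begin{lemma}\label{lem:grid}
For every $\ell\in[n]$, there is an $(O(n/\sqrt\ell),\ell+10)$-separation.
\end{lemma}

\begin{proof}
Split $[n]$ into $\lceil n/\ell\rceil$ groups of size at most $\ell$, and number
the members of each group. Let $q=\lceil\sqrt n\rceil$ and
$q'=\lceil\sqrt{\lceil n/\ell\rceil}\rceil$. Assign distinct points
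$P(a)\in[q]^2$ to the individuals, and distinct points of $[q']^2$ to the groups.
Write $P'(a)$ for the point of the group of $a$. The vector $x(a)$ consists of
the five monomials $u,v,u^2,uv,v^2$ evaluated at $P(a)$, the same monomials
evaluated at $P'(a)$, and the unit vector of $\Reals^\ell$ given by the number of
$a$ in its group.

For a colour $\gamma$, let $L_\gamma(u,v)=u+\gamma v$. The part $(\gamma,i,i')$
contains the pairs $(a,b)$ of colour $\gamma$ with $L_\gamma(P(a))=i$ and
$L_\gamma(P'(b))=i'$. There are at most
$\lambda(\lambda+1)^2qq'=O(n/\sqrt\ell)$ non-empty parts.

Let $Q=(\gamma,i,i')$ and $Q'=(\delta,j,j')$ with $\gamma\ne\delta$. The function
\begin{align*}
\psi(a,b)={}&(L_\delta(P(a))-j)^2+(L_\delta(P'(b))-j')^2\\
&-(L_\gamma(P(a))-i)^2-(L_\gamma(P'(b))-i')^2
\end{align*}
is affine in $x(a)\oplus x(b)$. It is non-negative on $Q$ and non-positive on
$Q'$. Suppose that a convex combination of pairs of $Q$ equals a convex
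combination of pairs of $Q'$. Then $\psi$ vanishes on every pair with positive
weight, so all four squares vanish there. Since $\gamma\ne\delta$, this
determines $P(a)$ and $P'(b)$. All these pairs therefore have the same $a$, and
their $b$'s lie in the same group. The unit-vector coordinates of $b$ now force
the two combinations to use the same pairs. This contradicts
$Q\cap Q'=\emptyset$.
\end{proof}

In the next two lemmas, $x(a)$ is the $a$-th unit vector of $\Reals^n$. If two
convex combinations of pairs are equal, they then give each individual the same
total weight as a first component, and the same total weight as a second
component. Let $N_b=\{a\mid(a,b)\in G\}$, so that $|N_b|\le\Delta$.

\begin{lemma}\label{lem:hash}
There is an $\bigl(O(\sqrt\Delta(1+\log n/\log\Delta)),n\bigr)$-separation.
\end{lemma}

\begin{proof}
Let $M=6\lambda$ and $q=\lceil4M\sqrt\Delta\rceil\ge64$. Take $M$ \emph{tables},
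six of each colour. For each table $t$, choose a function $h_t\colon[n]\to[q]$
independently and uniformly at random. Say that $a$ and $a'$ \emph{agree on} $t$
if $h_t(a)=h_t(a')$.

Fix $b$, and give each $a\in N_b$ the colour of $(a,b)$. We call $b$
\emph{served} if each $a\in N_b$ can be assigned a table $t(a,b)$ of its own
colour, so that no $a,a'\in N_b$ of different colours agree on both $t(a,b)$ and
$t(a',b)$.

\emph{Claim: $b$ is served with probability at least $1-1/q$.}
Let $\Gamma$ be the graph on $N_b$ that joins two individuals if they agree on at
least two tables. Start with $U=N_b$ and repeat the following step. Find $a\in U$
and a table $t$ of its colour on which $a$ agrees with no differently coloured
$\Gamma$-neighbour in $U$. Set $t(a,b)=t$ and remove $a$ from $U$.

If $U$ becomes empty, then $b$ is served. Indeed, two individuals violating the
condition would be adjacent in $\Gamma$, and the first of them could not have
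been removed. Otherwise, take a connected component $U_0$ of $\Gamma$ restricted
to the final set $U$, and let $u=|U_0|\ge2$. Each $a\in U_0$ agrees, on each of
the six tables of its colour, with a differently coloured member of $U_0$.

For a fixed set of size $u\le\sqrt q$, this last property has probability at most
$(u/q)^{6u}\le q^{-3u}$. To see this, condition on all values $h_t(a)$ such that
$t$ and $a$ have different colours. Each of the remaining $6u$ independent values
must then fall in a given set of size at most $u$. As $\Delta\le q^2$, the total
probability for sizes $2\le u\le\sqrt q$ is at most
$\sum_{u\ge2}q^{2u}q^{-3u}\le2/q^2$.

If $u>\sqrt q$, then $\Gamma$ contains a tree with $w=\lceil\sqrt q\rceil$
vertices. A fixed tree is present with probability at most
$(M^2/(2q^2))^{w-1}$, as one sees by revealing the values from the root
downwards. There are at most $\binom{\Delta}{w}w^{w-2}\le(e\Delta)^w$ such trees.
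This case thus has probability at most
\[
e\Delta\left(\frac{e\Delta M^2}{2q^2}\right)^{w-1}
\le q^2\,10^{1-\sqrt q}\le\frac1{2q},
\]
where we used $q\ge64$. Since $2/q^2+1/(2q)\le1/q$, the claim follows.

\emph{The parts.} For a table $t$ and $i\in[q]$, let the part $(t,i)$ contain the
pairs $(a,b)$ such that $b$ is served, $t(a,b)=t$ and $h_t(a)=i$. Consider parts
$(t,i)$ and $(t',j)$ of different colours. The function
$\mathbf 1[h_t(a)=i]-\mathbf 1[h_{t'}(a)=j]$ is linear in $x(a)$. It is
non-negative on the first part and non-positive on the second. If the two hulls
meet, all pairs $(a,b)$ with positive weight in the two combinations therefore
satisfy $h_t(a)=i$ and $h_{t'}(a)=j$. Some $b$ is a second component in both
combinations, say in $(a,b)$ and $(a',b)$. Then $a$ and $a'$ have different
colours and agree on both $t(a,b)$ and $t(a',b)$, a contradiction.

By the claim, for any set of individuals, some choice of the functions $h_t$
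serves all but a fraction $1/q$ of them. We repeat the construction on those not
yet served. None is left after $\lfloor\log n/\log q\rfloor+1$ repetitions, each
of which creates at most $Mq$ parts. Parts from different repetitions share no
second component, so their hulls are disjoint.
\end{proof}

\begin{lemma}\label{lem:rank}
There is a $(\lambda\Delta,n)$-separation.
\end{lemma}

\begin{proof}
Let the part $(\gamma,i)$ contain the pairs $(a,b)$ of colour $\gamma$ in which
$a$ is the $i$-th smallest element of $N_b$. Each $b$ is the second component of
at most one pair in each part. Suppose that the hulls of $(\gamma,i)$ and
$(\delta,j)$ meet, where $\gamma\ne\delta$ and $i\le j$. The two combinations use
the same second components with the same weights. If $i=j$, some pair has two
colours. If $i<j$, the weighted average of the first components, seen as
integers, is strictly smaller in the first combination. Both are impossible.
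\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:model}. For (a), use Lemma~\ref{lem:grid} with
$\ell=\min\{d-13,n\}$, which is at least $\min\{d,n\}/14$. For (b) and (c), use
Lemmas~\ref{lem:hash} and~\ref{lem:rank}, after reducing the dimension of the
separation to $p^2$.

It remains to derive the bound in terms of $N$. A graph of degeneracy $\delta$
has a subgraph of minimum degree $\delta$, and hence at least
$\delta(\delta+1)/2$ edges. So we may take $\Delta=\lceil\sqrt{2N}\rceil$. Then
$n\le2N\le\Delta^2$, and (b) gives $O(N^{1/4})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boxe}]
In the proof of Lemma~\ref{lem:model}, there are now no tiles of kind (iii). So
there are $O(k)$ tiles, each the hull of a set of pairs of individuals, and the
family of these sets is closed under reversing all pairs.

For every ordered pair $(Q,Q')$ of these sets with different labels, choose $f,g$
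such that $f(a)+g(b)$ is positive on $Q$ and negative on $Q'$. Create a
coordinate in which the base $u_a$ of each individual $a$ is $f(a)$ and its bump
$v_a$ is $g(a)$. Replace the tile of $Q$ by the BoxE region whose boxes are the
smallest ones containing $\{u_a+v_b\mid(a,b)\in Q\}$ and
$\{u_b+v_a\mid(a,b)\in Q\}$, respectively.

Reversing $Q$ swaps the two boxes and so mirrors the region. Regions with
different labels are disjoint, because their first boxes are. The role axioms and
role assertions therefore hold as before. Concept names can be mapped to the
whole space.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Throughout, $G\subseteq V_1\times V_2$. We call $p\in G$ an $R$-pair or an
$S$-pair according to its label. A function on $V_1\times V_2$ is \emph{additive}
if it has the form $f(a)+g(b)$. We view $[k]^2$ as a table with \emph{rows} $i$,
\emph{columns} $j$ and \emph{cells} $(i,j)$.

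\begin{lemma}\label{lem:certificate}
If $\K_X$ has a $k$-convex model $E$, there are additive functions
$\varphi_{ij}$, for $(i,j)\in[k]^2$, such that:
\begin{itemize}
\item every $R$-pair $p$ has a \emph{witness row} $i$, with $\varphi_{ij}(p)>0$
for all $j$;
\item every $S$-pair $p$ has a \emph{witness column} $j$, with
$\varphi_{ij}(p)<0$ for all $i$.
\end{itemize}
Each $\varphi_{ij}(a,b)$ is an affine function of $E(a)\oplus E(b)$.
\end{lemma}

\begin{proof}
The regions of $R$ and $S$ are disjoint $k$-convex sets. The points
$E(a)\oplus E(b)$ of the $R$-pairs in the $i$-th piece of $R$, and those of the
$S$-pairs in the $j$-th piece of $S$, thus span disjoint polytopes. Let
$\varphi_{ij}$ be an affine function that is positive on the first polytope and
negative on the second. If one of them is empty, a constant function will do.
\end{proof}

The \emph{degree vector} of $D\subseteq G$ lists, for each of the $n$
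individuals, the number of pairs of $D$ in which it occurs. The next lemma is the
classical argument of \citet{Chow} for threshold functions.

\begin{lemma}\label{lem:chow}
Let $\varphi$ be additive, $H=\{p\mid\varphi(p)>0\}$ and $Q\subseteq G$. Each of
$Q\cap H$ and $Q\setminus H$ is the only subset of $Q$ with its degree vector.
\end{lemma}

\begin{proof}
Let $D=Q\cap H$, and let $D'\subseteq Q$ have the same degree vector. By
additivity, $\varphi$ has the same sum over $D$ as over $D'$. Its sum over
$D\setminus D'$ therefore equals its sum over $D'\setminus D$, which is at most
$0$. Hence $D\subseteq D'$. As $|D|=|D'|$, we obtain $D=D'$. For $Q\setminus H$,
take complements in $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $k\ge1$ and let $\mu=m/(nk^2)$. Let $\mathcal X$ be the set of labellings $X$
with $\kappa(\K_X)\le k$, and assume that it is non-empty. For each
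$X\in\mathcal X$, fix functions and witnesses as in Lemma~\ref{lem:certificate},
and let $H_{ij}=\{p\in G\mid\varphi_{ij}(p)>0\}$.

We describe a random procedure that guesses the labels. It uses the fact that
knowing whether $p\in H_{ij}$ rules out either row $i$ or column $j$ as the
witness of $p$. This kind of elimination is familiar from communication
complexity \citep{AUY}.

\paragraph{The procedure.}
The rounds are indexed by the powers of two $K=K_0,K_0/2,\dots,32$, where $K_0$
is the least power of two that is at least $\max\{k,32\}$. Let $\tau_K=K^{-1/2}$
for $K>32$, and $\tau_{32}=1$. In round $K$, each cell is \emph{exposed}
independently with probability $\tau_K$. Let $\omega$ denote all these random
choices.

Each pair $p\in G$ holds a list, which is either a \emph{row list} or a
\emph{column list}, even when it is empty. At the start of round $K$ the list has
at most $K$ entries. Initially it is the list of all rows. In each round, the
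exposed cells are visited in lexicographic order. At cell $(i,j)$:
\begin{itemize}
\item if $p$ holds a row list that still contains $i$, and $p\notin H_{ij}$, then
$p$ \emph{strikes} $i$ from the list and \emph{notes} $j$;
\item if $p$ holds a column list that still contains $j$, and $p\in H_{ij}$, then
$p$ strikes $j$ from the list and notes $i$.
\end{itemize}
At the end of a round $K>32$, the pair $p$ keeps its list if at most $K/2$
entries remain. Otherwise it \emph{switches} to the list of the opposite kind
formed by the entries that it noted in this round. In that case it has struck
fewer than $K/2$ entries, so the new list has fewer than $K/2$ entries.

After the last round, we guess that $p$ is an $R$-pair if it holds a non-empty
row list or an empty column list. Otherwise we guess that it is an $S$-pair.

\paragraph{Each guess is wrong with probability at most $1/32$.}
Fix $X$ and $p$. Call the list of $p$ \emph{bad} if $p$ is an $R$-pair holding a
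row list without its witness row, or an $S$-pair holding a column list without
its witness column.

Suppose that the list is not bad at the start of the last round, in which all
cells are exposed. Let $p$ be an $R$-pair with witness row $i$. If $p$ holds a
row list, then $i$ is never struck. If it holds a column list, each entry $j$ is
struck, at the latest at cell $(i,j)$. In both cases the guess is correct. The
argument for $S$-pairs is symmetric.

The initial list is not bad, and witnesses are never struck. So a list can become
bad only through a switch. By symmetry, consider an $S$-pair $p$ with witness
column $j^*$ that holds a row list in round $K>32$. It switches to a bad list
only if it does not note $j^*$ and more than $K/2$ rows remain.

Condition on the earlier rounds, and on the exposures of this round outside
column $j^*$. Let $I^*$ be the set of rows that would remain if column $j^*$ were
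skipped. This set is determined by the conditioning. If $p$ does not note $j^*$,
it strikes nothing in column $j^*$, so the rows that actually remain are those of
$I^*$. Moreover, no cell $(i,j^*)$ with $i\in I^*$ is then exposed, because
$p\notin H_{ij^*}$ would cause $i$ to be struck. A bad switch thus has
probability at most $(1-\tau_K)^{K/2}\le e^{-\sqrt K/2}$. The sum of these bounds
over $K=64,128,\dots$ is less than $0.023<1/32$.

\paragraph{A short record determines all guesses.}
When cell $(i,j)$ is visited, let $Q$ be the set of pairs whose row list contains
$i$, and $Q'$ the set of pairs whose column list contains $j$. The pairs that
strike an entry at this cell are those of $Q\setminus H_{ij}$ and of
$Q'\cap H_{ij}$. Record the degree vectors of these two sets, and let $Y$ be the
sequence of all records.

From $G$, $k$, $\omega$ and $Y$, one can replay the whole procedure. Indeed, at
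each visit, $Q$ and $Q'$ are known from the earlier steps, and
Lemma~\ref{lem:chow} recovers the two subsets.

If $b_K$ cells are exposed in round $K$, the record of this round consists of
$B=2nb_K$ non-negative integers. Their sum is at most $2mK$, since each pair
strikes at most $K$ entries. For fixed $\omega$, the logarithm of the number of
possible records of this round is therefore at most
\[
\log\binom{B+2mK}{B}\le B\log\Bigl(e\Bigl(1+\frac{2mK}{B}\Bigr)\Bigr).
\]
The right-hand side, taken to be $0$ at $B=0$, is concave in $B$. The expectation
of $B$ is $2nk^2\tau_K$.

Now let $X$ be uniform on $\mathcal X$ and independent of $\omega$, and let
$\mathsf H$ denote entropy. By Jensen's inequality,
\[
\mathsf H(Y\mid\omega)
\le\sum_K2nk^2\tau_K\log\bigl(e(1+\mu K/\tau_K)\bigr)
\le C\,nk^2\log(2+\mu)
\]
for an absolute constant $C$. The last step uses
$1+\mu K/\tau_K\le(1+\mu)K^{3/2}$ and the convergence of $\sum K^{-1/2}\log K$
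over the powers of two.

\paragraph{Counting the labellings.}
The guess for $p$ is a function of $(Y,\omega)$, and it is wrong with probability
at most $1/32$. By Fano's inequality, $\mathsf H(X(p)\mid Y,\omega)$ is at most
the binary entropy of $1/32$, which is less than $1/4$. Hence
\begin{align*}
\log|\mathcal X|=\mathsf H(X\mid\omega)
&\le\mathsf H(Y\mid\omega)+\sum_{p\in G}\mathsf H(X(p)\mid Y,\omega)\\
&\le m\Bigl(\frac{C\log(2+\mu)}{\mu}+\frac14\Bigr).
\end{align*}
Choose an absolute constant $\mu_0$ such that $C\log(2+\mu)/\mu\le1/4$ for all
$\mu\ge\mu_0$, and let $c=\mu_0^{-1/2}$. If $1\le k\le c\sqrt{m/n}$, then
$\mu\ge\mu_0$, and so $|\mathcal X|\le2^{m/2}$. If $c\sqrt{m/n}<1$, there is
nothing to prove.\qed

\subsection{Proofs of Theorems~\ref{thm:lower2} and~\ref{thm:dichotomy}}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
(a) We use the theorem of \citet{Warren}: $M$ real polynomials of degree at most
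$2$ in $v\le M$ variables take at most $(8eM/v)^v$ sign vectors without zero
entries. Whether or not $v\le M$, there are thus at most $(8eM)^v$ such vectors.

Let $|V_1|=|V_2|=\lfloor n/2\rfloor$, $G=V_1\times V_2$, $m=|G|$ and
$k=\max_X\kappa_d(\K_X)$. We may assume $k\le n$. The $mk^2\le n^4$ values
$\varphi_{ij}(p)$ of Lemma~\ref{lem:certificate} are quadratic polynomials in the
coordinates of the individuals and the coefficients of the affine functions.
There are at most $nd+k^2(2d+1)$ such variables. By slightly perturbing the
constant terms, we may assume that no value is zero.

The signs determine $X$, since $p$ is an $R$-pair exactly when some row is
positive at $p$. Hence $2^m\le(8en^4)^{nd+3k^2d}$, which gives
\[
nd+3k^2d\ge c_1n^2/\log n
\]
for an absolute constant $c_1>0$. If $d\le c_1n/(2\log n)$, this yields
$k^2\ge c_1n^2/(6d\log n)$. Otherwise $n/\sqrt{d\log n}=O(\sqrt n)$, and the
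bound follows from Theorem~\ref{thm:lower}.

(b) By the theorem of \citet{ES}, every sequence of $t^2$ reals has a weakly
monotone subsequence of length $t$. Applying it $\Delta^2$ times gives an integer
$n_1$ with the following property: any family of at most $\Delta^2$ real
functions on $[n_1]$ is simultaneously weakly monotone on some set of size
$\Delta$.

Let $V_1=[n_1]$, let $V_2$ be the set of $\Delta$-element subsets of $V_1$, and
let $G=\{(a,b)\mid a\in b\}$. For each $b$, label the pairs $(a,b)$ alternately
$R,S,R,\dots$ in increasing order of $a$. Listing $V_1$ before $V_2$ shows that
the degeneracy is at most $\Delta$.

Suppose that there is a $k$-convex model with $k<\Delta/2$, and write
$\varphi_{ij}(a,b)=f_{ij}(a)+g_{ij}(b)$. Choose $b\in V_2$ on which all $f_{ij}$
are weakly monotone. There are more than $k$ $R$-pairs with second component $b$.
So two of them, $(a,b)$ and $(a'',b)$, share a witness row $i$. There is an
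$S$-pair $(a',b)$ with $a'$ between $a$ and $a''$. Let $j$ be its witness column.
Then $\varphi_{ij}(\cdot,b)$ is positive at $a$ and $a''$ and negative at $a'$,
which contradicts monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that $\T$ is not conflicting. Map the concept names and the live role
names to the whole space, the other role names to $\emptyset$, and the
individuals to arbitrary points. Note that a role is live exactly when its
inverse is.

An axiom $R\sqsubseteq S$ holds because $S$ is live if $R$ is. For an axiom
$R\sqcap R'\sqsubseteq S$ with $R$ and $R'$ live, some model of $\T$ has
$R\sqcap R'$ non-empty, so $S$ is live. In an axiom $R\sqsubseteq\neg S$, the two
roles cannot both be live. Finally, if $\T\cup\A$ is satisfiable, then $\A$
mentions only live roles. We thus have a convex model.

Suppose that $\T$ is conflicting. The upper bounds of Table~\ref{tab:results} are
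given by Theorem~\ref{thm:upper}. For the first three lower bounds, apply
Theorem~\ref{thm:lower} to $G=V_1\times V_2$, where both sets have size
$\lfloor n/2\rfloor$, $\lfloor\sqrt N\rfloor$ and $\Delta$, respectively. The
last two lower bounds are given by Theorem~\ref{thm:lower2}.
\end{proof}

\end{document}
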